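\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\old}{\pi_{\mathrm{old}}}
\newcommand{\JG}{J_{\mathrm{GCSL}}}
\newcommand{\JS}{J_{\mathrm{surr}}}

\title{Bounding Goal-Reaching Performance via\\ Hindsight Likelihoods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent can learn to reach goals by imitating its own trajectories, each
relabeled with the state where it ended. The main guarantee for this method,
goal-conditioned supervised learning (GCSL), says that the training objective
bounds the probability of success from below, up to a constant and an
off-policy penalty. Its proof passes through a surrogate objective and a
trust-region theorem. In this paper, we give a direct proof. Both objectives are
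sums over trajectories, and in both the policy enters each term through the same
number in $[0,1]$. We subtract the sums and minimize each term over that number.
The resulting bound holds for every data distribution and has no penalty. Its
constant has a closed form, is at least as large as any the original argument
can supply, and can be attained even with data far off-policy.
\end{abstract}

\section{Introduction}

Hindsight relabeling lets a reinforcement learning (RL) agent learn from a
failed episode by treating its outcome as the intended goal
\citep{kaelbling,her}. The GCSL algorithm of \citet{ghosh} combines this idea
with maximum likelihood. Their main theorem connects the resulting supervised
objective to the probability of reaching a commanded goal.

The analysis is more involved than the algorithm. It introduces a surrogate
objective on successful trajectories, invokes the trust-region theorem of
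\citet{trpo}, converts that theorem to a finite horizon, adds back the failed
trajectories, and separates the dynamics from the policy. Other routes to bounds
of this kind replace the trust region by importance sampling
(Section~\ref{sec:related}).

In this paper, we compare the two objectives directly. Our main contribution is
a proof of the GCSL lower bound that consists of one identity and the fact that
a function is no smaller than its minimum. It uses no intermediate objective, no
change of measure and no outside result, and it never refers to the policy that
collected the data. We then check separately that the shorter proof loses
nothing in the constant.

\section{Preliminaries}
\label{sec:prelim}

\textbf{Goal reaching.} We work in the discrete setting of the original proof,
so the state and action spaces are finite or countable. Let $\rho$ be the
initial state distribution, $\mathcal{T}$ the transition kernel, $T\ge1$ the
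horizon, and $p$ a distribution over goal states. When commanded to reach $g$, a
policy $\pi$ produces $\tau=(s_0,a_0,\dots,s_T,a_T)$ with
probability\footnote{\citet{ghosh} also write a factor for the transition out of
$s_T$. To include it, append $s_{T+1}$ to $\tau$ and put the factor in $d$. Our
proofs are unchanged.}
\[
\pi(\tau\mid g)=d(\tau)\prod_{t=0}^{T}\pi(a_t\mid s_t,g,T-t),
\qquad
d(\tau)=\rho(s_0)\prod_{t=0}^{T-1}\mathcal{T}(s_{t+1}\mid s_t,a_t).
\]
Its performance is the probability of ending at the commanded goal,
\[
J(\pi)=\sum_{\tau}\sum_g p(g)\,\pi(\tau\mid g)\,\mathbf{1}[s_T=g].
\]

\textbf{Goal-conditioned supervised learning.} Given a distribution $q$ of
training trajectories, the GCSL objective is
\[
\JG(\pi)=\E_{\tau\sim q}\left[\sum_{t=0}^{T}\log\pi(a_t\mid s_t,s_T,T-t)\right].
\]
Throughout, $\log0=-\infty$ and $0\log0=0$. We say that the data are
\emph{collected by} $\old$ if $q(\tau)=\sum_g p(g)\,\old(\tau\mid g)$.

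\textbf{The GCSL lower bound.} For data collected by $\old$, Theorem~3.1 of
\citet{ghosh} asserts that
\begin{equation}
J(\pi)\ \ge\ \JG(\pi)-4T(T-1)\alpha^2+C, \label{eq:original}
\end{equation}
with
$\alpha=\max_{s,g,h}D_{TV}\big(\pi(\cdot\mid s,g,h),\old(\cdot\mid s,g,h)\big)$
and some $C$ that does not depend on $\pi$.

The size of $C$ matters. Since $J\ge0\ge\JG$, Equation~\ref{eq:original} holds
with $C=0$ for reasons of sign alone, and then says nothing about the policy. A
proof at full strength should therefore match the constant of the original
argument. That argument uses the surrogate
\[
\JS(\pi)=\E_{g\sim p,\ \tau\sim\old(\cdot\mid g)}
\big[\mathbf{1}[s_T=g]\log\pi(\tau\mid g)\big]
\]
and ends with $C=C_1+C_2$. Here $C_2$ collects the dynamics terms, and $C_1$ is
an unspecified offset in the step $J\ge\JS+C_1-4T(T-1)\alpha^2$. Setting
$\pi=\old$ in this step shows that $C_1\le J(\old)-\JS(\old)$. We will compare
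against the most favorable choice,
\begin{equation}
C_1=J(\old)-\JS(\old),\qquad C_2=\E_{\tau\sim q}[\log d(\tau)].
\label{eq:constants}
\end{equation}

\section{Comparing the Objectives with Hindsight Likelihoods}

In this section, we identify the quantity that the two objectives share and
state the bound that follows from it.

\subsection{Hindsight Likelihoods}

A trajectory is a success for exactly one goal, its final state, and this is
also the goal with which GCSL labels it. For each trajectory, then, both
objectives consult the policy only through the \emph{hindsight likelihood}
\[
w_\pi(\tau)=\prod_{t=0}^{T}\pi(a_t\mid s_t,s_T,T-t)\ \in[0,1].
\]
The supervised objective sums the logarithms of these numbers with weights
$q(\tau)$. The goal-reaching objective sums the numbers themselves with weights
\[
u(\tau)=p(s_T)\,d(\tau).
\]
Neither weight depends on $\pi$.

\subsection{Theoretical Analysis}

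Our main result follows by letting each hindsight likelihood range freely over
$[0,1]$.

\begin{theorem}
\label{thm:main}
For every data distribution $q$ and every policy $\pi$,
\[
J(\pi)-\JG(\pi)\ \ge\ C_\star:=\sum_\tau\ \min_{0\le x\le1}
\big[u(\tau)\,x-q(\tau)\log x\big]\ \ge\ 0 .
\]
In particular, Equation~\ref{eq:original} holds for every real $C\le C_\star$,
with or without the term $4T(T-1)\alpha^2$.
\end{theorem}

Appendix~\ref{app:main} gives the proof. Because $q$ is arbitrary, the theorem
also covers replay buffers, demonstrations and finite samples. For finite state
and action spaces $C_\star$ is finite, and one takes $C=C_\star$.

Two questions remain: when is the bound tight, and how does it compare with the
original? Each term is minimized at $x=\min\{1,q(\tau)/u(\tau)\}$, read as $1$
when $u(\tau)=0$. Suppressing the argument $\tau$, this gives
\begin{equation}
C_\star=\sum_{\tau:\ u\le q}u\ +\sum_{\tau:\ 0<q<u}q\Big(1+\log\frac uq\Big).
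\label{eq:closed}
\end{equation}
When $C_\star$ is finite, the bound is tight exactly when
$w_\pi=\min\{1,q/u\}$ on every trajectory with $u+q>0$. The next statement
answers the second question.

\begin{proposition}
\label{prop:strength}
Let the data be collected by $\old$. Then $C_\star\ge J(\old)$, and
$C_\star\ge C_1+C_2$ whenever the constants in Equation~\ref{eq:constants} are
finite. If $J(\old)=1$, then $J(\old)-\JG(\old)=C_\star$.
\end{proposition}

These claims are proved in Appendix~\ref{app:constant}, and
Theorem~\ref{thm:main} does not depend on them. They show that our lower bound
on $J(\pi)$ improves the original by at least $4T(T-1)\alpha^2$. The last claim
recovers the remark of \citet{ghosh} that the bound is attained at an optimal
policy, in the case where that policy always succeeds and collects its own data.
Section~\ref{sec:examples} shows that the remark needs a restriction of this
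kind.

\section{Related Work}
\label{sec:related}

The theorem we reprove is due to \citet{ghosh}. Replacing the commanded goal by
the final state under the success indicator is also a step of their proof. They
apply it to the surrogate, whereas we apply it to $J$, after which the surrogate
is unnecessary. \citet{yang} treat discounted returns and weighted relabeling.
Their analysis keeps a surrogate, which they relate to $\log J$ under further
conditions. \citet{ma} point out that constant terms leave both bounds loose.

Our argument is close to expectation-maximization bounds for policy search
\citep{dayan,kober}. \citet{leroux} derives these by applying $z\ge1+\log z$ to
each trajectory's importance weight, and \citet{qin} specialize them to
supervised learning on successful trajectories. This already suggests a proof of
Equation~\ref{eq:original} without the penalty: change measure to $\old$, apply
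the inequality to obtain a surrogate, and add the failed trajectories as
\citet{ghosh} do. We share with that route the idea of working one trajectory at
a time, and evaluating our minimum amounts to the same scalar inequality.
However, our proof replaces all three steps by one termwise minimum. It needs no
behavior policy, and its constant is at least the one obtained that way
($C_{\mathrm{old}}$ in Appendix~\ref{app:constant}).

The closest bound for arbitrary relabeled data is the variational bound of
\citet{tang}, obtained by importance sampling and Jensen's inequality. In our
setting it reads $\log J(\pi)\ge\JG(\pi)+\E_q[\log(u/q)]$. The further step
$J\ge1+\log J$ gives an additive bound with constant $1+\E_q[\log(u/q)]$. This
constant is $-\infty$ as soon as one training trajectory ends outside the
support of $p$, so it does not give Equation~\ref{eq:original} in general. It
also never exceeds $C_\star$, since it results from replacing each of our minima
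by an infimum over all $x\ge0$. We make no such comparison with the logarithmic
bound itself.

\section{Evaluation on Examples}
\label{sec:examples}

We use two small environments to answer the following questions:
\begin{enumerate}
\item Can the bound be exact when the data are far off-policy?
\item Can any constant make it exact at every optimal policy?
\end{enumerate}

\subsection{Exactness with Off-Policy Data}

The agent starts at the empty string and appends one bit at each step. Goals are
uniform over strings of length $T$, and $\old$ picks bits uniformly. Counting
the last action $a_T$, which has no effect, there are $2^{T+1}$ feasible
trajectories. Each has $u=2^{-T}$ and $q=2^{-T-1}$, so $C_\star=1+\log2$.

Let $\pi$ spell out the goal and pick $a_T$ uniformly. Then $\JG(\pi)=-\log2$,
and Theorem~\ref{thm:main} certifies that $J(\pi)=1$. Hence $C_\star$ cannot be
increased in general. For comparison, $\alpha=1/2$ and
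$C_1+C_2=2^{-T}(1+(T+1)\log2)$, so the original lower bound on $J(\pi)$ is
negative for every $T\ge2$.

\subsection{Optimal Policies under Stochastic Dynamics}

Let $T=1$, with a fixed start and two equally likely goals $0$ and $1$. Action
$i\in\{0,1\}$ leads to goal $i$ with probability $2/3$ and to the other goal
otherwise. An optimal policy $\pi^*$ must choose $a_0=g$. Whichever policy
collects the data, $a_0\ne s_1$ with probability $1/3$, and $w_{\pi^*}$ vanishes
on these trajectories. Thus $\JG(\pi^*)=-\infty$, and no real $C$ makes
Equation~\ref{eq:original} an equality at $\pi^*$.

\section{Discussion and Future Work}

We proved the GCSL lower bound by writing both objectives in terms of hindsight
likelihoods and minimizing their difference term by term. The bound does not say
that an iteration of GCSL improves the policy, and \citet{eysenbach} show that
such iterations can make it worse. We have also not revisited the separate
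guarantee of \citet{ghosh} for deterministic environments. The only information
our proof discards is that the numbers $w_\pi(\tau)$ come from a single policy.
Keeping some of the constraints among them may give better constants in
stochastic environments.

\appendix

\section{Theoretical Analysis}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Only $g=s_T$ contributes to the inner sum defining $J(\pi)$, and it contributes
$p(s_T)\,\pi(\tau\mid s_T)=u(\tau)\,w_\pi(\tau)$. The sum of logarithms in
$\JG(\pi)$ is $\log w_\pi(\tau)$. Since $w_\pi(\tau)\in[0,1]$,
\[
J(\pi)-\JG(\pi)
=\sum_\tau\big[u(\tau)\,w_\pi(\tau)-q(\tau)\log w_\pi(\tau)\big]
\ \ge\ \sum_\tau\min_{0\le x\le1}\big[u(\tau)\,x-q(\tau)\log x\big].
\]
All terms are nonnegative, so both sums are well defined in $[0,\infty]$. The
right side is $C_\star$, which does not involve $\pi$.
Equation~\ref{eq:original} follows because $4T(T-1)\alpha^2\ge0$. \qed

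\subsection{Quantifying the Constant}
\label{app:constant}

\textbf{Closed form and equality.} Fix a trajectory and let $f(x)=ux-q\log x$,
so that $f'(x)=u-q/x$. If $u\le q$, then $f$ is nonincreasing on $[0,1]$ and its
minimum is $f(1)=u$. If $0<q<u$, then $f'$ changes from negative to positive at
$q/u$, and the minimum is $q+q\log(u/q)$. If $0=q<u$, the minimum is $f(0)=0$.
Summing gives Equation~\ref{eq:closed}. The minimizer is unique unless $u=q=0$.
When $C_\star$ is finite, equality in Appendix~\ref{app:main} holds exactly when
every term is at its minimum, which is the stated condition for tightness.

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:strength}.} Write
$y=w_{\old}(\tau)$ and $m=uy=p(s_T)\,\old(\tau\mid s_T)$. Then
$\sum_\tau m=J(\old)$. Also $m\le q$, because $m$ is one term of the sum
defining $q$. For $x\in[0,1]$,
\[
ux-q\log x\ \ge\ ux-m\log x\ \ge\ m-m\log y .
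\]
The first step uses $\log x\le0$. The second is the minimization above with $m$
in place of $q$: if $u>0$ the minimizer is $m/u=y$, and if $u=0$ both sides
vanish. Summing over trajectories,
\[
C_\star\ \ge\ C_{\mathrm{old}}:=J(\old)-\sum_\tau m\log y\ \ge\ J(\old).
\]
Next, $\JS(\old)=\sum_\tau m\,(\log d+\log y)$. When $C_1$ and $C_2$ are finite,
it follows that
\[
C_1+C_2=C_{\mathrm{old}}+\sum_\tau(q-m)\log d\ \le\ C_{\mathrm{old}}
\ \le\ C_\star,
\]
since $q\ge m$ and $d\le1$. Finally, suppose $J(\old)=1$. Then $m\le q$ and both
sum to one, so $m=q$. Hence $J(\old)-\JG(\old)=C_{\mathrm{old}}\le C_\star$, and
Theorem~\ref{thm:main} gives the reverse inequality. \qed

\end{document}
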